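# Characterizing the Face Numbers of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $d$ inputs divides $\mathbb R^d$ into a polyhedral complex. Gaines and Bi (2026) state that, for almost all weights, a $k$-cell of this complex has at most $2k$ facets on average. We show that this fails whenever $d\ge3$ and $k\ge2$, and we find a sharp replacement for every $k$. A bound independent of width and depth exists exactly when $k\le\lfloor d/2\rfloor+1$, and we give the best constant in closed form. For larger $k$, the average is at most $\log_2N-(d-k)$, where $N$ is the number of regions, and this is attained up to $o(1)$. More generally, we determine every linear inequality satisfied by the cell counts of generic networks with at least $d$ neurons in the first layer. We also determine the order of the dependence on depth for every $k\ge2$.

## 1 Introduction

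A fully-connected ReLU network is affine on each of finitely many polyhedra. These regions and their faces form a polyhedral complex (Grigsby & Lindsey, 2022). Most work on this complex counts its regions (Montúfar et al., 2014). The lower-dimensional cells record how the regions meet, and much less is known about their numbers.

With one hidden layer the complex is a hyperplane arrangement, where a $k$-cell has at most $2k$ facets on average (Fukuda et al., 1991). The main theorem of Gaines and Bi (2026, Theorem 3.1) asserts the same bound for generic networks of any depth. That statement is false for $d\ge3$, and Section 4.1 gives a counterexample and locates the faulty step. We therefore ask which relations between cell counts do hold for all widths and depths. We answer this completely for linear relations, using ideas from the study of cubical polytopes. Appendix A discusses the earlier work in detail.

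**Theoretical Properties.** For generic networks with input dimension $d$, we prove the following.

1. For $k\le\lfloor d/2\rfloor+1$, the average number of $j$-faces of a $k$-cell has an explicit finite supremum. For larger $k$, the average number of facets is unbounded and obeys a sharp logarithmic bound (Theorem 3.1).
2. When the first layer has rank $d$, the closed convex hull of all vectors of cell counts is an explicit translated polyhedral cone (Theorem 3.5). This also gives asymptotically sharp lower bounds (Theorem 3.6).
3. For $d\ge3$ and $k\ge2$, networks of depth $\ell$ approach the finite suprema at rate $\Theta(1/\ell)$. The unbounded averages grow as explicit powers of $\ell$ (Theorem 3.7).

## 2 Preliminaries

**Sign Sequences:** Number the $n$ hidden neurons layer by layer, and let $z_i(x)$ be the preactivation of neuron $i$. The sign sequence of $x\in\mathbb R^d$ is $\mathcal S(x)=(\operatorname{sign}z_i(x))_{i\le n}$. For $s\in\{-1,0,1\}^n$, let $z_i^s$ be the affine function obtained by replacing the ReLU of each neuron $j$ by the identity if $s_j=1$, and by zero otherwise. By induction on $i$, we have $\mathcal S(x)=s$ exactly when $\operatorname{sign}z_i^s(x)=s_i$ for all $i$.

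**Polyhedral Complex:** The cells of the complex $\mathcal C$ are the closures of the nonempty sets $\{\mathcal S=s\}$. We identify each cell with its sign sequence. Write $s\preceq s'$ if $s$ arises from $s'$ by setting some entries to zero. The faces of a cell $s'$ are exactly the cells $s\preceq s'$. Regions are $d$-cells, and facets are faces of codimension one (Gaines and Bi call these "faces"). The zero set of a neuron is its bent hyperplane (BH).

**Nondegeneracy:** A network is *nondegenerate* if every $k$-cell has exactly $d-k$ zeros. Equivalently, for every cell $s$, the functions $z_i^s$ with $s_i=0$ have linearly independent gradients. Gaines and Bi work with generic, supertransversal networks. These are nondegenerate and have full measure in every architecture (Masden, 2025). Our examples come from open sets of parameters, so they include such networks. A network has *full rank* if its first weight matrix has rank $d$.

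**Face Numbers:** Let $N_k$ be the number of $k$-cells. When $N_k>0$, let $A_{j,k}$ be the average number of $j$-faces of a $k$-cell, and put $A_k=A_{k-1,k}$. Thus $A_d$ is the average degree of the connectivity graph, which joins regions that share a facet. Define
$$F_k=2^{d-k}N_k,\qquad F(u)=\sum_kF_ku^k.$$
In a nondegenerate network, each $j$-cell lies in $2^{k-j}\binom{d-j}{d-k}$ cells of dimension $k$ (Lemma B.1). Hence
$$A_{j,k}=\binom{d-j}{d-k}\frac{F_j}{F_k}.\tag{1}$$

**Simple Polyhedra:** An $e$-dimensional polyhedron $Q$, possibly unbounded, is *simple* if it has a vertex and every vertex lies in exactly $e$ facets. Put $f_Q(u)=\sum u^{\dim G}$, summed over the nonempty faces $G$ including $Q$, and put $h_Q(t)=f_Q(t-1)$. These polynomials are multiplicative under products. Let $\Delta(Q)$ be the family of sets of facets with a common point. Its members correspond to the nonempty faces, with size equal to codimension.

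Throughout, $d\ge2$ and
$$e=d-1,\qquad r=\lfloor e/2\rfloor,\qquad \kappa=d-r=\lfloor d/2\rfloor+1.$$

## 3 Theoretical Results on Face Numbers

This section states the results and sketches the arguments. Complete proofs are in Appendix B. Define
$$p(u)=(1+u)^r(2+u)^{d-2r}=\sum_{k=0}^{\kappa}p_ku^k.$$

**Theorem 3.1 (Upper Bound).** *Consider all nondegenerate ReLU networks with input dimension $d$.*

*(a) For $0\le j<k\le\kappa$, the supremum of $A_{j,k}$ is*
$$\alpha_{j,k}=\binom{d-j}{d-k}\frac{p_j}{p_k}.$$
*In particular, the supremum of the average number of facets of a $k$-cell is*
$$\alpha_k=\begin{cases}2k\cdot\dfrac{d+2-k}{d+3-2k}&d\text{ odd},\\[3mm]2k\cdot\dfrac{d+1-k}{d+4-2k}\cdot\dfrac{(d+2-k)^2+k-2}{(d+1-k)^2+k-1}&d\text{ even}.\end{cases}$$

*(b) For $\kappa<k\le d$, we have $A_k\le\log_2N_d-(d-k)$. There is a sequence of networks with $N_d\to\infty$ along which the difference between the two sides tends to $0$.*

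*Both bounds remain sharp for networks of width $d+1$, and after removing any null set of parameters.*

We have $\alpha_k=2k$ when $k=1$ or $d=2$. In all other cases $\alpha_k>2k$. This is immediate from the formulas, except for even $d$ and $k=2$, where $\alpha_2=4(d^2-d)/(d^2-2d+2)$.

The proof adds neurons one at a time. Let $\mathcal C_i$ be the complex of the first $i$ neurons. A *cut* of neuron $i$ is a $(d-1)$-cell of $\mathcal C_i$ whose zero is in position $i$. In a network of full rank, we order the first layer so that neurons $1,\dots,d$ have independent weights.

**Lemma 3.2.** *In a nondegenerate network of full rank, every cut of a neuron $i>d$ is a simple $e$-polyhedron. If $\eta(t)=\sum_{i=0}^e\eta_it^i$ is the sum of $h_Q(t)$ over all these cuts $Q$, then*
$$F(t-1)=2^dt^d+(1+t)\,\eta(t).\tag{2}$$

This refines the counting recursion of Gaines and Bi (2026, Lemma 3.3). A whole BH may have complicated topology, but each of its cuts is convex. We can therefore apply the following inequalities, which are of the kind studied by Billera and Lee (1981). We claim no novelty for them.

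**Lemma 3.3.** *The coefficients $h_i$ of $h_Q$, for a simple $e$-polyhedron $Q$, satisfy $0\le h_i\le h_j$ whenever $i\le j$ and $i+j\le e$.*

Conversely, the construction in Section 4 makes almost all cuts of a network combinatorially equivalent to any prescribed simple polyhedron.

**Lemma 3.4.** *Let $Q$ be a simple $e$-polyhedron with $q$ facets, and let $M\ge1$. There is an architecture and a nonempty open set of parameters whose nondegenerate members have full rank and satisfy*
$$\eta=M2^qh_Q+O_{d,q}(1).$$
*The architecture can be chosen to have depth $q+3$, or alternatively to have width $d+1$.*

Equation (2) is an affine bijection between $\eta\in\mathbb R^d$ and the vectors $(N_0,\dots,N_d)$ satisfying Euler's relation $\sum(-1)^kN_k=(-1)^d$. We may thus describe cell counts through $\eta$.

**Theorem 3.5 (Convex Hull).** *The closed convex hull of the vectors $\eta$ of all nondegenerate networks of full rank is*
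$$K=\{\eta\in\mathbb R^d:\ 0\le\eta_i\le\eta_j\text{ whenever }i\le j\text{ and }i+j\le d-1\}.$$
*Hence a non-strict linear inequality in $N_0,\dots,N_d$, possibly with a constant term, holds for all these networks if and only if it follows from Euler's relation and the inequalities defining $K$.*

Lemmas 3.2 and 3.3 give one inclusion. For the other, we apply Lemma 3.4 to products of polygons, a simplex and an orthant. Theorem 3.1(a) follows by maximizing (1) over $K$. Minimizing gives the next result.

**Theorem 3.6 (Lower Bound).** *For a nondegenerate network of full rank and $1\le k\le d$,*
$$A_k\ \ge\ k+\frac{k}{2d-k}\left(1-\frac{2^k\binom dk}{N_k}\right).$$
*There is a sequence of such networks with $N_k\to\infty$ and $A_k\to k+k/(2d-k)$.*

For $k=d$ this reads $A_d\ge d+1-2^d/N_d$. It strengthens the bound $A_d\ge d$ of Gaines and Bi (2026, Theorem 3.5).

### 3.1 Asymptotic Behavior in Depth

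Let $\alpha_{j,k}(\ell)$ be the supremum of $A_{j,k}$ over nondegenerate networks with at most $\ell$ hidden layers and arbitrary widths.

**Theorem 3.7.** *Fix $d\ge3$ and $0\le j<k\le d$ with $k\ge2$. As $\ell\to\infty$,*
$$\alpha_{j,k}(\ell)=\begin{cases}\alpha_{j,k}-\Theta(1/\ell)&k\le\kappa,\\ \Theta\big(\ell^{\,k-\max(j,\kappa)}\big)&k>\kappa.\end{cases}$$

The upper bounds combine a strict form of Theorem 3.1(a) with an orientation argument that treats one layer at a time. The lower bounds come from Lemma 3.4.

## 4 Construction of Extremal Networks

Suppose $Q=\{y\in\mathbb R^e:a_1(y)\ge0,\dots,a_q(y)\ge0\}$. Write the input as $x=(y,w)\in\mathbb R^e\times\mathbb R$, and define
$$g_0=w-y_1,\qquad g_i=|g_{i-1}|-\varepsilon^ia_i(y)\quad(1\le i\le q).\tag{3}$$
On the set $g_q=0$, solving backwards gives $|g_{i-1}|=\varepsilon^i(a_i\pm\varepsilon a_{i+1}\pm\cdots)$. Each of the $2^q$ choices of signs for $g_0,\dots,g_{q-1}$ therefore contributes a slightly perturbed copy of $Q$. The next lemma realizes this on an open set of parameters, including when $Q$ is unbounded.

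**Lemma 4.1 (Folding).** *Let $Q$ be a simple $e$-polyhedron with $q$ facets, numbered so that the first $e$ meet in a vertex. Consider the architecture with hidden widths $(d,d+1,\dots,d+1,1)$, where $d+1$ occurs $q$ times. Let $\mathcal O$ be the set of inputs where all first-layer neurons are positive. For a nonempty open set of parameters, the network has full rank and contains preactivations $g_0,\dots,g_q$, one in each layer after the first, such that:*

1. *All other neurons after the first layer are positive everywhere.*
2. *The functions $g_e,\dots,g_q$ have no zeros outside $\mathcal O$.*
3. *For $\sigma\in\{-1,0,1\}^q$, some point has $g_q=0$ and $\operatorname{sign}g_{i-1}=\sigma_i$ for all $i$ if and only if $\{i:\sigma_i=0\}\in\Delta(Q)$.*

Lemma 3.4 follows by appending $M$ neurons whose BHs are nearby level sets of $g_q$.

### 4.1 Interpreting the Bounds

Take $d=3$ and let $Q$ be a pentagon. Each appended BH is a closed surface with 32 pentagons, 80 edges and 40 vertices. It adds $(40,120,112,32)$ to $(N_0,N_1,N_2,N_3)$. As $M\to\infty$, we get $A_3\to7>6$ and $A_2\to30/7>4$.

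Gaines and Bi (2026) prove their bound by applying an induction hypothesis to a BH $h$, regarded as a ReLU complex of dimension $d-1$. For $d=3$ this requires $N_1(h)\le2N_2(h)$. Here $N_1(h)=80$ and $2N_2(h)=64$.

The table lists the suprema of $A_k$ in small dimensions.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| $d=2$ | $4$ | | | |
| $d=3$ | $6$ | $\infty$ | | |
| $d=4$ | $24/5$ | $10$ | $\infty$ | |
| $d=5$ | $5$ | $12$ | $\infty$ | $\infty$ |
| $d=6$ | $60/13$ | $26/3$ | $18$ | $\infty$ |

For $d=3$, the complete list of inequalities in Theorem 3.5 is
$$2N_2\le4N_0+3N_3-4,\qquad 4N_2\ge4N_0+7N_3-12,\qquad N_2\ge2N_0+N_3+2.$$

## 5 Discussion and Future Work

Cells of dimension at most $\lfloor d/2\rfloor+1$ have bounded average complexity in every generic ReLU network. For fixed $k$, the optimal constant tends to the hyperplane value $2k$ as $d\to\infty$. Above this threshold, depth makes the average complexity arbitrarily large.

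Several questions remain. Theorem 3.5 describes a convex hull, and does not say which of its integer points occur. Theorem 3.7 gives orders of magnitude without leading constants. Finally, our examples have positive measure but need not resemble trained networks, so they do not conflict with the experiments of Gaines and Bi.

# Appendix

## A Detailed Related Work

The question comes from Gaines and Bi (2026), and the sign sequence framework from Masden (2025). Fan et al. (2023) bound the average number of facets of regions under additional assumptions. They also produce complicated regions by slicing a many-sided cone with many last-layer neurons, an idea we use in Lemma 3.4. Their construction is degenerate, since all first-layer hyperplanes meet in a point, and it discards thin regions in a limit. Folding by absolute values appears in Montúfar et al. (2014).

Nikulin (1982) and Khovanskii (1986) bound the average number of $j$-faces of a $k$-face of one simple polytope, for $k$ up to about half its dimension. Our optimization follows their use of $h$-vectors. For odd $d$, our constant agrees with their expression. For even $d$ and $k\ge2$ it is smaller, and it stays finite at $k=d/2+1$.

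The dual of a nondegenerate ReLU complex is cubical, and $\eta$ is a version of the cubical $h$-vector of Adin (1996). Babson et al. (1997) conjectured a description of the cone spanned by the face vectors of cubical polytopes, and Adin et al. (2019) proved one inclusion. Theorem 3.5 establishes both inclusions of the analogous statement for ReLU complexes, where unbounded cells must also be counted.

The BH of $g_q$ in Lemma 4.1 is dual to a mirror complex in the sense of Babson et al. For polygons, such surfaces were realized by McMullen et al. (1983). The powers of $\varepsilon$ in (3) are modeled on the deformed cubes of Joswig and Ziegler (2000) and Sanyal and Ziegler (2010). The examples for Theorem 3.1(b) are network analogues of their neighborly cubical polytopes.

## B Proofs of Theoretical Results

We use the following published results.

**(R1)** A simple polytope, given by one inequality per facet, keeps its labeled face lattice under small perturbations of these inequalities. For every $q>e\ge2$, the polar of a cyclic polytope is a simple $e$-polytope with $q$ facets, any $\lfloor e/2\rfloor$ of which meet (Ziegler, 1995).

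**(R2)** Let $P$ be a simple $e$-polytope and $\Gamma$ the boundary complex of its polar. The face ring of $\Gamma$, or of the cone over $\Gamma$, modulo any linear system of parameters has Hilbert series $h_P(t)$ (Stanley, 1996, Chapter II). For a suitable system $\theta$ and linear form $\omega$, the ring $R=\mathbb R[\Gamma]/(\theta)$ has bijections $\omega^{e-2i}\colon R_i\to R_{e-i}$ for all $i\le e/2$ (Stanley, 1980; McMullen, 1993).

**(R3)** A subgraph of a hypercube with $v$ nodes has average degree at most $\log_2v$ (Hart, 1976).

**(R4)** The subgraph of a hypercube induced by a set of VC dimension at most $d$ has an orientation with all out-degrees at most $d$ (Haussler, 1995).

### B.1 Counting Cells

**Lemma B.1.** *In a nondegenerate network, if $s$ is a cell and $s\preceq s'$, then $s'$ is a cell.*

This is part of Masden's cubical duality. We include a proof under our definition.

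*Proof.* Let $Z$ be the set of zeros of $s$, and take $x$ with $\mathcal S(x)=s$. By induction on $i$, the difference $z_i^{s'}-z_i^s$ is a linear combination of the $z_j^s$ with $j\in Z$ and $j<i$. Hence $z_i^{s'}(x)=z_i^s(x)$ for all $i$, and the $z_i^{s'}$ with $i\in Z$ have independent gradients. A small displacement of $x$ gives these functions the signs prescribed by $s'$ and preserves the other signs. ∎

**Proof of Lemma 3.2.** Each $\mathcal C_i$ is nondegenerate, because a subset of independent gradients is independent. Let $M_k$ count the $k$-cells of $\mathcal C_i$ with a zero in position $i$, so $M_{-1}=M_d=0$.

On a $k$-cell of $\mathcal C_{i-1}$, the function $z_i$ is affine, and by nondegeneracy it is not identically zero. So it either leaves the cell intact, or divides it into two $k$-cells and one $(k-1)$-cell. Therefore
$$N_k(\mathcal C_i)=N_k(\mathcal C_{i-1})+M_{k-1}+M_k.$$
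By Lemma B.1, each cell counted by $M_k$ lies in exactly $2^{e-k}$ cuts of neuron $i$. Thus $\sum_Qf_Q(u)=\sum_k2^{e-k}M_ku^k$, where $Q$ runs over these cuts. It follows that
$$F_{\mathcal C_i}(u)=F_{\mathcal C_{i-1}}(u)+(2+u)\sum_Qf_Q(u).$$
The complex $\mathcal C_d$ is affinely equivalent to the coordinate arrangement, so $F_{\mathcal C_d}(u)=2^d(1+u)^d$. Summing over $i>d$ and substituting $u=t-1$ gives (2).

For $i>d$, a cut $Q$ lies in a region of $\mathcal C_d$. It therefore contains no line and has a vertex. Each vertex of $Q$ has $e$ zeros besides position $i$. By Lemma B.1, these correspond bijectively to the facets of $Q$ containing it. Hence $Q$ is simple. ∎

**Proof of Lemma 3.3.** If $Q$ is bounded, put $P=Q$. Otherwise choose an affine function $a_0$ that is positive at all vertices and whose linear part is negative on all nonzero recession directions. This is possible because $Q$ contains no line. Put
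$$P=Q\cap\{a_0\ge0\},\qquad G=Q\cap\{a_0=0\}.\tag{4}$$
The new vertices lie in the relative interiors of edges of $Q$, so $P$ is a simple polytope with facet $G$. The faces of $Q$ correspond to the faces of $P$ not contained in $G$. Hence $h_Q=h_P-h_G$.

Take $\Gamma,\theta,\omega,R$ from (R2). We find a graded ideal $J\subseteq R$ with Hilbert series $h_Q$. If $Q$ is bounded, take $J=R$. Otherwise let $\Gamma'$ be the closed star of the vertex of $\Gamma$ corresponding to $G$. It is the cone over the boundary complex of the polar of $G$. Its face ring is a quotient of $\mathbb R[\Gamma]$ of the same Krull dimension, so $\theta$ is a linear system of parameters for it. By (R2), the kernel $J$ of the surjection $R\to\mathbb R[\Gamma']/(\theta)$ has Hilbert series $h_P-h_G$.

For $i\le j\le e-i$, multiplication by $\omega^{j-i}$ is injective on $R_i$ and maps $J_i$ into $J_j$. Thus $0\le\dim J_i\le\dim J_j$. ∎

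### B.2 Constructing Networks

For affine functions $a=(a_1,\dots,a_q)$ on $\mathbb R^e$, let $\Delta(a)$ be the family of sets $I$ for which some point has $a_i=0$ for $i\in I$ and $a_i>0$ for $i\notin I$. Call $a$ *stable* if $\Delta(\tilde a)=\Delta(a)$ for all $\tilde a$ near $a$. Closeness of affine functions always refers to their coefficients.

**Lemma B.2.** *For $Q$ as in Lemma 4.1, there is a stable $a$ with $\Delta(a)=\Delta(Q)$ such that $1,a_1,\dots,a_e$ form a basis of the affine functions on $\mathbb R^e$.*

*Proof.* If $Q$ is bounded, use its facet inequalities and (R1).

Otherwise take $P$ from (4), and homogenize its facet inequalities to linear forms $\hat a_0,\dots,\hat a_q$ on $\mathbb R^{e+1}$. These define the cone over $P$. Points of this cone with $\hat a_0=1$ correspond, by positive scaling, to points of $P$ with $a_0>0$. So the restrictions of $\hat a_1,\dots,\hat a_q$ to the hyperplane $\{\hat a_0=1\}\cong\mathbb R^e$ have family $\Delta(Q)$.

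Restriction to this hyperplane is an isomorphism from linear forms to affine functions. A small perturbation of the restrictions thus comes from a small perturbation of $P$, and (R1) gives stability. Finally, $\hat a_0,\dots,\hat a_e$ are independent, because the first $e$ facets meet in a vertex where $a_0>0$. ∎

**Proof of Lemma 4.1.** Take $a$ from Lemma B.2.

*Coordinates.* Use the functions $y_j=1+a_j+(a_1+\dots+a_e)$, for $1\le j\le e$, as affine coordinates on $\mathbb R^e$. Each has strictly positive coefficients in the basis $1,a_1,\dots,a_e$. This is an open condition, so:

($*$) If $\tilde y,\tilde a_1,\dots,\tilde a_e$ are close enough to $y_j,a_1,\dots,a_e$, then $\tilde y>0$ wherever $\tilde a_1,\dots,\tilde a_e\ge0$.

*Affine pieces.* Define $g_i$ by (3). For $\sigma\in\{\pm1\}^q$, put $g_0^\sigma=g_0$ and $g_i^\sigma=\sigma_ig_{i-1}^\sigma-\varepsilon^ia_i$. Fix $b$ with $e\le b\le q$. The coefficient of $w$ in $g_b^\sigma$ is $\pm1$, so the hyperplane $g_b^\sigma=0$ is parametrized by $y$. On it,
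$$\varepsilon^{-i}\sigma_ig_{i-1}^\sigma=a_i\pm\varepsilon a_{i+1}\pm\dots\pm\varepsilon^{b-i}a_b\quad(1\le i\le b),\qquad w=y_1\pm\varepsilon a_1\pm\dots\pm\varepsilon^ba_b.$$
These functions of $y$ tend to $a_i$ and $y_1$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so that, for all $b$ and $\sigma$, they lie in the open neighborhoods required by ($*$) and by stability. This remains true when the $g_i^\sigma$ are replaced by sufficiently close affine functions $\tilde g_i^\sigma$. For such functions we conclude:

- **(A)** If $e\le b\le q$, every point with $\tilde g_b^\sigma=0$ and $\sigma_i\tilde g_{i-1}^\sigma\ge0$ for $1\le i\le e$ has all $d$ coordinates positive.
- **(B)** Some point has $\tilde g_q^\sigma=0$, with $\sigma_i\tilde g_{i-1}^\sigma$ zero for $i\in I$ and positive for $i\notin I$, if and only if $I\in\Delta(Q)$.

*The network.* Let the first layer be $x\mapsto\operatorname{ReLU}(x)$. The later layers then receive only points of the closed orthant $\mathbb R_{\ge0}^d$, and we regard them as functions on it. Since $g_i\ge w-y_1-\sum_j\varepsilon^j|a_j(y)|$, there is a constant $C$ such that, on the orthant,
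$$v_i:=g_i+C(1+y_1+\dots+y_e)\ \ge\ 1+\|x\|_1\qquad\text{for all }i.$$
For $0\le i<q$, give layer $i+2$ the $d+1$ preactivations
$$g_i,\quad v_i,\quad v_i+y_1,\quad\dots,\quad v_i+y_e.$$
For $i=0$ these are affine in the outputs of the first layer. The last $d$ of them are positive, so the ReLU leaves them unchanged. Hence $y$, $g_i$ and $|g_i|=2\operatorname{ReLU}(g_i)-g_i$ are affine in the outputs of layer $i+2$, and so are the preactivations of the next layer. The last layer has the single preactivation $g_q$.

*Perturbation.* Perturb all parameters slightly, and write $\tilde g_i$ for the perturbed $g_i$. The first affine map remains invertible, and we use its components as input coordinates. ReLU is 1-Lipschitz and all outputs are $O(1+\|x\|_1)$. By induction over the layers, each later preactivation therefore changes on the orthant by at most $\gamma(1+\|x\|_1)$, where $\gamma\to0$ with the size of the perturbation. Once $\gamma<1$, property 1 holds.

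Let $\tilde g_i^\sigma$ be the affine function obtained by treating the neuron $\tilde g_{j-1}$ as active exactly when $\sigma_j=1$, and all other neurons as active. It depends continuously on the parameters and equals $g_i^\sigma$ before the perturbation. So (A) and (B) apply.

At a point of the closed orthant, the conditions "$\sigma_j\tilde g_{j-1}\ge0$ for all $j$" and "$\sigma_j\tilde g^\sigma_{j-1}\ge0$ for all $j$" are equivalent, by induction on $j$. When they hold, $\tilde g_i=\tilde g_i^\sigma$ at that point for all $i$. Every point of the orthant satisfies them for some $\sigma$. By (A), the functions $\tilde g_e,\dots,\tilde g_q$ thus have no zeros on the boundary of the orthant. The first layer maps the complement of $\mathcal O$ into that boundary, which proves property 2.

For property 3, replace the zeros of the given sign pattern by arbitrary signs and apply (B). The points in (B) lie in $\mathcal O$ by (A), and the points in property 3 lie in $\mathcal O$ by property 2. By the previous paragraph, the two sets of points coincide. ∎

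**Proof of Lemma 3.4.** Let $\mathcal U$ be the open set of Lemma 4.1. Choose a smaller nonempty open set and $\tau>0$ so that subtracting any number in $[0,\tau]$ from the last bias keeps its parameters in $\mathcal U$.

To obtain depth $q+3$, append one layer with the $M$ preactivations $\operatorname{ReLU}(g_q)-i\tau/(M+1)$, for $1\le i\le M$. To obtain width $d+1$, instead append $M$ layers of one neuron, each subtracting $\tau/(M+1)$ from the previous output. In both cases, and also after a small perturbation of the new parameters, the $i$th new neuron has everywhere the sign of $g_q-\tau_i$, for some $0<\tau_1<\dots<\tau_M<\tau$.

On its zero set, $g_q$ and the earlier new neurons are positive. Lemma 4.1, applied to $g_q-\tau_i$, now lists the sign sequences on this zero set. There is one cut for each $\sigma\in\{\pm1\}^q$. Its faces correspond to the sets $I\in\Delta(Q)$, and by nondegeneracy they have dimension $e-|I|$. So each new neuron contributes $2^qh_Q$ to $\eta$. The earlier neurons have $O_{d,q}(1)$ possible sign sequences, which bounds their contribution. ∎

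### B.3 The Convex Hull

**Proof of Theorem 3.5.** By Lemmas 3.2 and 3.3, every $\eta$ lies in the closed convex cone $K$.

Conversely, let $\eta\in K$ and $c>0$, and let $[i,j]$ be a maximal interval of indices on which $\eta$ is at least $c$. If $i+j<e$, then $\eta_{j+1}\ge\eta_i\ge c$, contradicting maximality. Decomposing $\eta$ into its level sets shows that $K$ is generated by the polynomials
$$t^i+t^{i+1}+\dots+t^j,\qquad 0\le i\le j\le e,\quad i+j\ge e.$$

The closed convex hull contains $0$, which comes from the network with $d$ neurons. By Lemma 3.4, it therefore contains the ray through $h_Q$ for every simple $e$-polyhedron $Q$. Take
$$Q=(m\text{-gon})^{e-j}\times\big((j-i)\text{-simplex}\big)\times[0,\infty)^{i+j-e}.$$
This has dimension $e$, and
$$h_Q(t)=\big(1+(m-2)t+t^2\big)^{e-j}\,(1+t+\dots+t^{j-i})\,t^{i+j-e}.$$
As $m\to\infty$, we have $h_Q/m^{e-j}\to t^i+\dots+t^j$. So the hull contains every generating ray of $K$. ∎

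### B.4 Upper and Lower Bounds

For $H(t)=\sum H_it^i$, write $[H]_k=\sum_iH_i\binom ik$. This is the coefficient of $u^k$ in $H(1+u)$, so $[F(t-1)]_k=F_k$.

Fix $k\ge1$. If $H$ has nonnegative coefficients and $[H]_{k-1}>0$, let $\mu(H)$ be the average of the exponents $i$ with weights $H_i\binom i{k-1}$. Since $k\binom ik=(i-k+1)\binom i{k-1}$,
$$\frac{k\,[H]_k}{[H]_{k-1}}=\mu(H)-k+1.\tag{5}$$
The value of $\mu$ on a sum is a weighted average of its values on the summands.

**Proof of Theorem 3.1(a).** Let $1\le k\le\kappa$.

*Full rank.* We have $0\le\eta_i\le\eta_{e-i}$ for $i\le r$. By (2), $F(t-1)$ is therefore a nonnegative combination of
$$U_i=(1+t)(t^i+t^{e-i})\ \ (0\le i\le r),\qquad V_i=(1+t)t^i\ \ (r<i\le e),\qquad t^d.$$
All of these have degree at least $\kappa$. The polynomial $U_r$ has degree $\kappa$, and $U_r(1+u)$ is a positive multiple of $p(u)$. We claim that every $H$ in this list has $\mu(H)\ge\mu(U_r)$, with strict inequality if $k\ge2$ and $\deg H>\kappa$.

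If $H=t^d$, or $H=V_i$ with $i\ge\kappa$, then all exponents of $H$ are at least $\kappa$, and the claim follows. The only other $V_i$ is $V_{r+1}$ for even $d$, which has degree $\kappa$. In that case $U_r=(1+t)t^r+V_{r+1}$. The exponents of the first summand are at most $r+1\le\mu(V_{r+1})$, so $\mu(U_r)\le\mu(V_{r+1})$.

For the $U_i$, put $T_a=t^a+t^{d-a}$ for integers $d/2\le a\le d$. Since $k-1\le d/2\le a$,
$$\mu(T_a)=\frac d2+\Big(a-\frac d2\Big)\frac{1-\nu_a}{1+\nu_a},\qquad \nu_a=\binom{d-a}{k-1}\Big/\binom a{k-1}.$$
The number $\nu_a\in[0,1]$ is nonincreasing in $a$, and is less than $1$ when $k\ge2$ and $a>d/2$. So $\mu(T_a)$ is nondecreasing in $a$, and strictly increasing when $k\ge2$.

Now $U_r=2T_\kappa$ for odd $d$, and $U_r=T_\kappa+T_{\kappa-1}$ for even $d$. For $i<r$, we have $U_i=T_{d-i}+T_{d-i-1}$ with $d-i-1\ge\kappa$. Thus $\mu(U_i)\ge\mu(T_\kappa)\ge\mu(U_r)$, and the first inequality is strict when $k\ge2$. This proves the claim.

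By (5), the linear functional $p_{k-1}[H]_k-p_k[H]_{k-1}$ is nonnegative on the whole list. Hence
$$F_{k-1}/F_k\le p_{k-1}/p_k.\tag{6}$$
For $k\ge2$, this functional is positive on each member of the list with $[H]_{\kappa+1}>0$. The list is finite, so there is $c=c(d)>0$ with
$$p_{k-1}F_k-p_kF_{k-1}\ge c\,F_{\kappa+1}\qquad(2\le k\le\kappa).\tag{7}$$

*Lower rank.* Here we display the dimension as a superscript. Suppose the first weight matrix has a kernel of dimension $\delta\ge1$. There are no $k$-cells for $k<\delta$, and $A_\delta=0$, so assume $k>\delta$. Every cell is the product of the kernel and a cell of the network restricted to its orthogonal complement. That network is nondegenerate and has full rank. Also $k-\delta\le\lfloor(d-\delta)/2\rfloor+1$. Thus $A_k\le\alpha_{k-\delta}^{(d-\delta)}$, where the bound $\alpha_1^{(1)}=2$ is trivial. It suffices to prove
$$\alpha_{k-1}^{(d-1)}<\alpha_k^{(d)}\qquad(2\le k\le\kappa).\tag{8}$$

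Let $w(u)=\sum w_iu^i$ be a product of $D$ factors $c+u$ with $c>0$. Put $\rho_i(w)=w_{i-1}/w_i$, with $\rho_0=0$ and $\rho_{D+1}=\infty$. By Newton's inequalities, $\rho_i(w)$ is strictly increasing in $i$. Taking mediants gives
$$\rho_{i-1}(w)<\rho_i\big((c+u)w\big)<\rho_i(w)\qquad(1\le i\le D+1).$$
Inequality (8) says that $\rho_{k-1}(p^{(d-1)})<\rho_k(p^{(d)})$. For even $d$, this follows from $p^{(d)}=(2+u)p^{(d-1)}$. For odd $d$, put $w=p^{(d-2)}$. Then $p^{(d-1)}=(2+u)w$ and $p^{(d)}=(1+u)w$, so
$$\rho_{k-1}(p^{(d-1)})<\rho_{k-1}(w)<\rho_k(p^{(d)}).$$

Hence (6) holds for every rank. If $N_j=0$ then $A_{j,k}=0$. Otherwise, multiplying consecutive instances of (6) and using (1) gives $A_{j,k}\le\alpha_{j,k}$.

*Sharpness.* Apply Lemma 3.4 to $Q=(m\text{-gon})^r\times[0,1]^{e-2r}$. As $M\to\infty$,
$$\frac{F(u)}{M2^q}\longrightarrow(2+u)f_Q(u)=\big(m(1+u)+u^2\big)^r(2+u)^{d-2r}.\tag{9}$$
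After division by $m^r$, the right side is $p(u)+O(1/m)$. Letting $m\to\infty$ shows that the supremum is $\alpha_{j,k}$.

*Closed forms.* Writing $2+u=1+(1+u)$ gives, for $0\le k\le\kappa$,
$$p_k=\binom rk+\binom{r+1}k=\frac{r!\,(d+1-k)}{k!\,(r+1-k)!}\qquad(d\text{ odd}),$$
$$p_k=\binom rk+2\binom{r+1}k+\binom{r+2}k=\frac{r!\,\big((d+1-k)^2+k-1\big)}{k!\,(r+2-k)!}\qquad(d\text{ even}).$$
Substituting into $\alpha_k=(d-k+1)p_{k-1}/p_k$ gives the stated formulas. ∎

**Proof of Theorem 3.1(b).** For a set $Z$ of $d-k$ neurons, let $G_Z$ be the graph on the $k$-cells with zero set $Z$, where two cells are adjacent if they share a facet. Such cells differ in exactly one sign, so $G_Z$ is a subgraph of a hypercube. By Lemma B.1, the degree of a cell is its number of facets.

Each node of $G_Z$ lies in $2^{d-k}$ regions, and no region contains two nodes of $G_Z$. So $G_Z$ has at most $N_d/2^{d-k}$ nodes. By (R3), its average degree is at most $\log_2N_d-(d-k)$. Since $A_k$ is a weighted average of these average degrees, the bound follows.

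For sharpness, note that $k>\kappa$ forces $d\ge3$. By (R1), choose $Q$ with $q$ facets, any $r$ of which meet. Take a nondegenerate network from Lemma 4.1 and delete its last neuron. A cell whose first-layer signs are all positive is determined by the signs of $g_0,\dots,g_{q-1}$. By properties 2 and 3, every such pattern with at most $r$ zeros occurs.

The complement of $\mathcal O$ is connected, so $g_e,\dots,g_{q-1}$ have constant signs on it. It therefore carries at most $3^{d+e}$ sign sequences. Thus
$$N_{d-c}=2^{q-c}\binom qc+O_d(1)\qquad(0\le c\le r).$$
Put $c=d-k$, so that $c+1\le r$. As $q\to\infty$,
$$A_k=\frac{2(c+1)N_{k-1}}{N_k}=q-c+o(1),\qquad\log_2N_d=q+o(1).\qquad∎$$

**Proof of Theorem 3.6.** Put $\beta=k+k/(2d-k)$. We claim that
$$(d-k+1)[H]_{k-1}\ge\beta[H]_k\qquad\text{for }H=(1+t)t^i,\quad0\le i\le e.$$
For $i=e$ equality holds, because $[H]_k=\binom dk(2d-k)/d$. For $i<e$, either both sides vanish, or $\mu(H)\le e\le\mu((1+t)t^e)$ and the claim follows from (5).

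Also $(d-k+1)[t^d]_{k-1}=k\binom dk$. Since $\eta\ge0$, equation (2) gives
$$(d-k+1)F_{k-1}\ge k\,2^d\binom dk+\beta\Big(F_k-2^d\binom dk\Big).$$
Dividing by $F_k$ proves the bound. For sharpness, apply Lemma 3.4 to $Q=[0,\infty)^e$, which has $h_Q=t^e$, and let $M\to\infty$. ∎

### B.5 Dependence on Depth

**Lemma B.3.** *A nondegenerate network with $\ell$ hidden layers satisfies $A_k\le2d\ell$ for every $k$.*

*Proof.* Any $d+1$ affine functions on $\mathbb R^d$ have a nontrivial combination $\sum\lambda_i\varphi_i$ that is a nonnegative constant. So no point has $\lambda_i\varphi_i<0$ for all $i$ with $\lambda_i\ne0$. Hence the strict sign patterns of any family of affine functions have VC dimension at most $d$.

Consider the graph $G_Z$ defined above. Fix a layer and a sign pattern on the earlier layers. This fixes the preactivations of that layer as affine functions. Among the nodes of $G_Z$ with this earlier pattern, the signs of the layer's neurons outside $Z$ thus form a set of VC dimension at most $d$. Orient its hypercube subgraph by (R4).

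The ends of an edge of $G_Z$ differ at one neuron and agree on all earlier layers. So the edge inherits a direction from exactly one of these orientations. A node has at most one edge per neuron, and hence at most $d$ outgoing edges per layer. Each $G_Z$ therefore has average degree at most $2d\ell$. ∎

**Proof of Theorem 3.7.** All implied constants depend only on $d$.

*Upper bounds.* We may assume $N_j>0$. We have $F_{i-1}/F_i=O(1)$ for $j<i\le\kappa$ by (6), and $F_{i-1}/F_i=O(\ell)$ for all $i>j$ by Lemma B.3. Multiplying these ratios proves the upper bound for $k>\kappa$.

Now let $2\le k\le\kappa$. Since $d\ge3$, we have $\kappa+1\le d$. For a network of full rank, the same estimates give $F_{\kappa+1}=\Omega(F_k/\ell)$. Then (7) yields
$$F_{k-1}/F_k\le p_{k-1}/p_k-\Omega(1/\ell).$$
For lower rank, (8) gives a constant gap. Multiplying by $F_j/F_{k-1}\le p_j/p_{k-1}$ shows that $A_{j,k}\le\alpha_{j,k}-\Omega(1/\ell)$.

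*Lower bounds.* In (9), take $m=\lfloor(\ell-5)/r\rfloor=\Theta(\ell)$. The polytope $Q$ has $q\le rm+2$ facets, so Lemma 3.4 provides networks of depth at most $\ell$. The right side of (9) equals
$$\sum_{a=0}^r\binom ra m^{r-a}\,u^{2a}(1+u)^{r-a}(2+u)^{d-2r}.$$
The $a$th term has positive coefficients exactly in degrees $2a,\dots,\kappa+a$. So the coefficient of $u^i$ is $m^r(p_i+O(1/m))$ for $i\le\kappa$, and $\Theta(m^{r-(i-\kappa)})$ for $\kappa<i\le d$. Substituting into (1) gives both lower bounds. ∎
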